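# CONVEX RESOURCE ALLOCATION PROBLEM WITH REGIONAL L1-DISTANCE CONSTRAINTS AND ITS CONNECTION WITH MATROID PARITY

Claude

*Autonomous unpublished manuscript*

**Abstract** In the re-allocation of a discrete resource under a submodular constraint, one bound on the $L_1$-distance from the current allocation can be handled in polynomial time. We consider a separate bound for every region in a laminar family, with no restriction on the number of regions. For separable convex costs and a submodular constraint, we prove that this problem is polynomial-time equivalent to weighted matroid parity, although the amounts of resource are given in binary. The key is a proximity theorem for polymatroid parity with separable convex costs. The problem needs exponentially many oracle calls in general. We solve it exactly in polynomial time for network constraints, for positive integer combinations of rank functions of rational matrices, and for every submodular function on $n$ activities whose values are multiples of an integer larger than $2(26n)^7$. We also show that, if each bound may be exceeded by one, a solution at least as good as the optimum can be found in polynomial time. This last result holds for separable convex functions on arbitrary jump systems and for M-convex functions.

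**Keywords:** Discrete optimization, resource allocation problem, matroid parity, proximity theorem, jump system

## 1. Introduction

A resource allocation problem asks for a cheapest distribution of a discrete resource among activities $E=\{1,\dots,n\}$. With separable convex costs, it can be solved in polynomial time under any submodular constraint [11]. This covers the generalized upper bound, nested, tree, and network constraints [16].

If an allocation $y$ is already in use, the amount of change often has to be limited. Freund, Henderson, and Shmoys [7] expressed this by the constraint $\|x-y\|_1\le K$ in their model for moving docks in a bike sharing system. Minamikawa and Shioura [20] showed that the simple resource allocation problem with this constraint is a submodular resource allocation problem. They also gave examples showing that the reformulation fails in the presence of further upper bounds, and fails for general bisubmodular polyhedra. Shioura [22] then gave polynomial-time algorithms for minimizing any M-convex function under one $L_1$-distance constraint.

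One constraint does not prevent all the changes from falling on the same district. We therefore consider the following *regional re-allocation problem*:

$$\begin{array}{lll}\text{(RRA)}&\text{Minimize}&f(x)\\&\text{subject to}&\delta_S(x):=\displaystyle\sum_{i\in S}|x_i-y_i|\le K_S\quad(S\in\mathcal L),\\&&x\in\operatorname{dom}f.\end{array}$$

Here $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ has effective domain $\operatorname{dom}f\subseteq[0,N]^n$, and $y\in\operatorname{dom}f$. The bounds $K_S$ are nonnegative integers. The family $\mathcal L$ of regions is laminar, that is, any two members are disjoint or nested. In the *submodular case*, $\operatorname{dom}f$ is the set of integer bases of a submodular function $\rho$, and $f$ is separable convex on this set.

Functions are given by evaluation oracles unless stated otherwise. Polynomial time means polynomial in the size of the explicit input, with numbers in binary, and in the bit length of the oracle values.

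We determine how far the tractability of one $L_1$-distance constraint extends.

1. **The submodular case is polynomial-time equivalent to weighted matroid parity** (Theorems 3.1 and 3.3). In particular, it needs exponentially many oracle calls, even for disjoint regions of size two.
2. **It can be solved exactly in polynomial time for three classes of constraints** (Corollary 3.1). These are network constraints, positive integer combinations of rank functions of rational matrices, and arbitrary submodular functions whose values are multiples of an integer $c>2(26n)^7$.
3. **One extra unit per region removes the difficulty** (Theorem 3.5). We find in polynomial time a point of $\operatorname{dom}f$ whose cost is at most the optimal value and which satisfies $\delta_S(x)\le K_S+1$ for all $S$, whatever the depth of $\mathcal L$. Here $f$ may be a separable convex function on any jump system, or an M-convex function on a constant-parity jump system.

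The first two results come from a general theorem on *polymatroid parity*. In this problem a separable convex function is minimized over the integer bases whose coordinates agree in prescribed pairs. We prove that, in dimension $\nu$, every continuous optimum of a feasible instance is within $L_1$-distance $\nu^4$ of an integer optimum (Theorem 3.2). It follows that the weighted linear matroid parity algorithm of Iwata and Kobayashi [14] extends to convex costs and to capacities and multiplicities given in binary (Theorem 3.4). Splitting the variables into units would give only a pseudo-polynomial algorithm.

Proximity bounds are known for polymatroids without pairing [11], and Anstee [2] solved $b$-matching problems starting from a nearby fractional solution. We follow the same plan. The general bound of Hochbaum and Shanthikumar [12] does not suffice, since it depends on subdeterminants, which are exponentially large here. Our Lemma 3.2 is a capacitated, approximate form of the weighted basis exchange lemma of Buchbinder, Feldman, and Garg [4]. The third result uses a counting argument of the kind used for degree-bounded matroids by Király, Lau, and Singh [17]. Half-integrality for intersections of bisubmodular polyhedra, which also appears in that proof, is discussed by Cunningham [5].

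## 2. Review of Base Polytopes, Matroid Parity, and Jump Systems

We write $x(S)=\sum_{a\in S}x_a$, and denote characteristic vectors and unit vectors by $\chi$. For a submodular function $\rho$ on a finite set $V$ with $\rho(\emptyset)=0$, the *base polytope* is

$$B(\rho)=\{x\in\mathbb R^V\mid x(S)\le\rho(S)\ (S\subseteq V),\ x(V)=\rho(V)\}.$$

We use the following standard facts (see [8]).

- **(B1)** A nonempty intersection of a base polytope with a box is a base polytope, and it is integral if the data are integral. Its submodular function maps $S$ to the maximum of $x(S)$, and can be evaluated by submodular function minimization.
- **(B2)** If $V$ is numbered so that $p_1\le p_2\le\cdots$, then the vector $x$ defined by $x([k])=\rho([k])$ for all $k$ minimizes $p^\top x$ over $B(\rho)$. Here $[k]=\{1,\dots,k\}$.
- **(B3)** For integer-valued $\rho_1,\rho_2$, the integer points of $B(\rho_1+\rho_2)$ are the sums of integer points of $B(\rho_1)$ and $B(\rho_2)$.
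- **(B4)** A separable convex function that is linear between consecutive integers has an integer minimizer over any nonempty intersection of two integral base polytopes. Such a minimizer can be found in polynomial time [13].
- **(B5)** Let $B\subseteq[l,u]$ be an integral base polytope, with $l,u$ integral. Replace each coordinate $a$ by $u_a-l_a$ elements. The sets whose vector of counts belongs to $B-l$ are the bases of a matroid, called the *unit expansion* of $B$. Independence can be tested by submodular function minimization.

A nonnegative submodular function $\sigma$ satisfies

$$\sigma(S\cup T)\le\sigma(S)+\sigma(T),\qquad\sigma(S\cap T)\le\sigma(S)+\sigma(T).\tag{2.1}$$

We also use the polynomial-time equivalence of optimization and separation for rational polyhedra, including the computation of optimal vertices and Carathéodory decompositions [9].

In the *weighted matroid parity problem*, the ground set of a matroid is partitioned into weighted pairs, and an independent union of pairs of maximum weight is sought. Finding a minimum-weight base that is a union of pairs, called a *parity base*, reduces to this problem by subtracting the weights from a large constant. With a rank oracle, even the unweighted problem needs exponentially many calls [15, 19]. For a matroid given by a rational matrix, a minimum-weight parity base can be found, or shown not to exist, in polynomial time [14].

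A *step* from $x$ toward $x'$ is a vector $s=\pm\chi_i$ with $\|x+s-x'\|_1=\|x-x'\|_1-1$. A set $J\subseteq\mathbb Z^n$ is a *jump system* [3] if the following holds for all $x,x'\in J$ and every such step: either $x+s\in J$, or $x+s+s'\in J$ for some step $s'$ from $x+s$ toward $x'$. The integer points of an integral base polytope, or of an integral bisubmodular polyhedron, form a jump system.

A jump system of 0-1 vectors, viewed as a set family, is a *delta-matroid*. Adjacent vertices of its convex hull differ in at most two coordinates [1, 3].

A function $f$ is *M-convex on a constant-parity jump system* [21] if, for all $x,x'\in\operatorname{dom}f$ and every step $s$ from $x$ toward $x'$, some step $s'$ from $x+s$ toward $x'$ satisfies

$$f(x)+f(x')\ge f(x+s+s')+f(x'-s-s').\tag{2.2}$$

Ordinary M-convex functions are a special case. We call $f$ *admissible* if it satisfies (2.2), or if it is a given separable convex function restricted to a jump system with a membership oracle. Admissibility is preserved by positive scaling and by adding a separable convex function. Given a point of its bounded domain, an admissible function can be minimized in polynomial time [23].

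## 3. Structure and Algorithms of RRA

### 3.1. Connection with matroid parity problem

We first show that regional constraints can express matroid parity.

**Theorem 3.1.** *Weighted matroid parity reduces in polynomial time to the submodular case of RRA, with linear costs, disjoint regions of size two, and all $K_S=1$. Hence this case needs exponentially many oracle calls.*

*Proof.* Let the matroid have rank $r$, and let the pairs $\{a_j,b_j\}$ have weights $w_j$. We may assume $w_j\ge0$. The activities are the matroid elements, a depot, and two further activities $e_j,e'_j$ for each $j$.

An allocation puts one unit on each element of an independent set $X$, puts $r-|X|$ units in the depot, and puts one unit on either $e_j$ or $e'_j$ for each $j$. These allocations are the integer points of a product of base polytopes. The function of the first factor is the matroid rank on sets without the depot, and is $r$ on sets with the depot.

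Let $y$ be the allocation with $X=\emptyset$ and with units on all $e_j$. Take the regions $\{a_j,e_j\}$ and $\{b_j,e'_j\}$, each with bound one, and maximize

$$\sum_j w_j\,(x_{a_j}+x_{b_j}+x_{e'_j}).$$

Moving the unit from $e_j$ to $e'_j$ is allowed exactly when $a_j,b_j\notin X$. For a fixed $X$, the best contribution of index $j$ is therefore $2w_j$ if $a_j,b_j\in X$, and $w_j$ otherwise. Thus $X$ is optimal exactly when the pairs contained in it have maximum weight. □

For the converse we use a more general model. A *paired system* has $m$ integer variables with finite integer bounds, an integer-valued separable convex objective, and a set of constraints called *nodes*. Each node has a list of signed variables $\pm x_e$. It requires either that their sum equals a given integer, or that they form a point of a given integral base polytope. Every variable occurs at most twice in all the lists together. This model combines bidirected flows [6] with polymatroidal flows [10, 18].

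The submodular case of RRA is a paired system. Besides the node $x\in B(\rho)$, introduce variables $x_i^+,x_i^-\in[0,N]$, $t_i\in[0,2N]$, and $t_S\in[0,K_S]$, with the equations

$$x_i-x_i^++x_i^-=y_i,\qquad t_i=x_i^++x_i^-,\qquad t_S=\sum_{S'}t_{S'}+\sum_i t_i.\tag{3.1}$$

In the last equation, $S'$ runs over the maximal regions properly contained in $S$, and $i$ runs over the remaining elements of $S$. These equations imply $t_S\ge\delta_S(x)$, and equality can be attained for all $S$ simultaneously. There are at most $6n$ variables, each occurring at most twice.

Every paired system can be put in the following form, called *polymatroid parity*:

$$\begin{array}{lll}\text{(PP)}&\text{Minimize}&F(z)=\displaystyle\sum_{a\in V}F_a(z_a)\\&\text{subject to}&z\in B\cap\mathbb Z^V,\quad z_a=z_{\bar a}\ \ (a\in V).\end{array}$$

Here $B$ is an integral base polytope, $V$ is partitioned into pairs $\{a,\bar a\}$, and $F_a=F_{\bar a}$ is convex. We put $\nu=|V|$, and call a vector *symmetric* if its coordinates agree in every pair.

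**Lemma 3.1.** *A paired system can be rewritten as PP with $\nu\le4m+2$. The polytope $B$ is the product of the original nodes and some new equations, intersected with a box. No side of this box exceeds the sum of the original variable ranges.*

*Proof.* A variable with no occurrence is optimized separately. Give each occurrence of the other variables a coordinate, whose value is the signed variable.

If a variable occurs twice with the same sign, pair its two coordinates. If it occurs at $a,b$ with opposite signs, add the equation $z_{\bar a}+z_{\bar b}=0$ on two new coordinates, paired with $a$ and $b$.

Let $a_1,\dots,a_k$ be the coordinates of the variables that occur once. Each original node has a constant coordinate sum; let $\beta$ be the total of these constants. A variable occurring twice contributes an even number to this total, so $\sum_j z_{a_j}\equiv\beta\pmod2$. Add new coordinates $\bar a_1,\dots,\bar a_k$, a new pair $\{w,\bar w\}$, and the equation

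$$\sum_j z_{\bar a_j}+z_w+z_{\bar w}=\beta.$$

This determines an integer $z_w=z_{\bar w}$ and excludes no solution.

Give the new coordinates their implied bounds. An equation together with bounds defines an integral base polytope, unless it is infeasible. Finally, put the cost of each variable on both coordinates of one of its pairs, which doubles the objective. □

### 3.2. Proximity theorem for polymatroid parity

Extend each $F_a$ to $\mathbb R$ by linear interpolation, and linearly beyond its bounds. The *relaxation* of PP is obtained by dropping integrality.

The relaxation can be solved in polynomial time. Let $\bar x$ denote the vector $x$ with the coordinates of each pair exchanged, and define $\bar B$ accordingly. Every symmetric point of $B$ lies in $B\cap\bar B$. Use (B4) to find a minimizer $x$ of $F$ over $B\cap\bar B$. Then $(x+\bar x)/2$ is optimal for the relaxation, by convexity and symmetry of $F$.

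To compare this solution with an integer optimum, we need many exchanges that are both long and favorable. The next lemma gives an approximate Hall condition for them.

**Lemma 3.2.** *Let $z,x^*\in B$, where $x^*$ minimizes $p^\top x$ over $B$. Put $d=x^*-z$, $I=\{a\mid d_a>0\}$, and $O=\{a\mid d_a<0\}$. Let $Q$ be the set of vectors $g$ with $z+g\in B$ and with each $g_a$ between $0$ and $d_a$. Join $i\in I$ and $j\in O$ by an edge if*

$$p_i\le p_j\quad\text{and}\quad\nu(\chi_i-\chi_j)\in Q.$$

*Then every $U\subseteq I$ and its set of neighbors $\Gamma(U)$ satisfy*

$$d(U)+d(\Gamma(U))\le\nu^3/4.$$

*Proof.* By (B1), $Q=B(\sigma)$ for a submodular function $\sigma$. Since $0\in Q$, we have $\sigma\ge0$ and $\sigma(V)=0$.

The vector $d$ minimizes $p^\top g$ over $Q$, and it is the unique maximizer of $g(I)-g(O)$. Hence it is the unique minimizer of $p^\top g-\varepsilon(g(I)-g(O))$ for every $\varepsilon>0$. Taking $\varepsilon$ small and using (B2), we can number $V$ so that

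$$p_1\le\cdots\le p_\nu,\qquad d([k])=\sigma([k])\quad(k=1,\dots,\nu).\tag{3.2}$$

Let $k\in U$, and let $j\in O\setminus\Gamma(U)$ satisfy $j>k$. Then $\nu(\chi_k-\chi_j)\notin Q$, so some set $S_{kj}$ contains $k$, avoids $j$, and has $\sigma(S_{kj})<\nu$. Let $D_k$ be the intersection of these sets over all such $j$, with $D_k=V$ if there is none. By (2.1), $\sigma(D_k)\le\nu|O|$.

Put $W=U\cup\Gamma(U)$. Define $v_a=0$ for $a\in W$ and $v_a=d_a$ otherwise, and let $\Psi(S)=\sigma(S)-v(S)$. Starting from $S_0=\emptyset$, set

$$S_k=\begin{cases}S_{k-1}\cup D_k&(k\in U),\\S_{k-1}\cup\{k\}&(k\notin U).\end{cases}$$

Then $[k]\subseteq S_k$. We bound the increase of $\Psi$ at each step.

Suppose $k\in U$. The vector $v$ is negative only on $O\setminus\Gamma(U)$, and no element of this set lies in $D_k\setminus S_{k-1}$. Hence (2.1) gives

$$\Psi(S_k)-\Psi(S_{k-1})\le\sigma(D_k)\le\nu|O|.$$

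Suppose $k\notin U$. If $k\in S_{k-1}$, nothing changes. Otherwise submodularity and (3.2) give

$$\sigma(S_k)-\sigma(S_{k-1})\le\sigma([k])-\sigma([k-1])=d_k\le v_k,$$

so $\Psi$ does not increase.

Since $d(V)=0$, we have $\Psi(V)=-v(V)=d(W)$. Summing the increases gives $d(W)\le\nu|U||O|\le\nu^3/4$. □

**Theorem 3.2.** *Suppose that PP is feasible. For every optimal solution $x^*$ of its relaxation, some optimal solution $z$ of PP satisfies $\|z-x^*\|_1\le\nu^4$.*

*Proof.* By the optimality conditions for polyhedral convex minimization, there are a subgradient $s$ of $F$ at $x^*$ and a vector $p$ with two properties: $x^*$ minimizes $p^\top x$ over $B$, and $p-s$ is orthogonal to all symmetric vectors. For symmetric $x$ we then have

$$F(x)=\sum_{a\in V}\bigl(F_a(x_a)-s_ax_a\bigr)+p^\top x,\tag{3.3}$$

where each term of the sum is convex and is minimized at $x_a^*$.

Choose an optimal solution $z$ of PP nearest to $x^*$ in $L_1$-distance, and consider the graph of Lemma 3.2. Since $d$ is symmetric, both $I$ and $O$ are unions of pairs. Form a digraph $H$ on $V$ with the two arcs $i\to\bar j$ and $j\to\bar i$ for each edge $\{i,j\}$.

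We claim that $H$ is acyclic. Suppose that $a_1,\dots,a_k$ is a simple directed cycle, and put $a_{k+1}=a_1$. Its arcs come from the edges $\{a_h,\bar a_{h+1}\}$. Let $g$ be the sum of the vectors $\chi_i-\chi_j$ $(i\in I,\ j\in O)$ of these $k$ edges. Their endpoints, counted with multiplicity, are $a_1,\bar a_1,\dots,a_k,\bar a_k$. Hence $g$ is a nonzero symmetric integer vector.

Since $k\le\nu$, the vector $g$ is a convex combination of $0$ and the vectors $\nu(\chi_i-\chi_j)$, so $g\in Q$. Thus $z+g$ is feasible and lies coordinatewise between $z$ and $x^*$. Also $p^\top g\le0$, so (3.3) gives $F(z+g)\le F(z)$. This contradicts the choice of $z$ and proves the claim.

Put $\Delta=\nu^3/4$. Send flow from $I$ to $O$ along the edges, with capacity $|d_a|$ at each vertex $a$. By Lemma 3.2 and the max-flow min-cut theorem, there is a flow of value $\theta\ge d(I)-\Delta$. If $\varepsilon_a$ is the unused capacity at $a$, then $\sum_a\varepsilon_a\le2\Delta$.

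Copy the flow of each edge onto its two arcs in $H$. The outflow at $a$ is $|d_a|-\varepsilon_a$, and the inflow is $|d_a|-\varepsilon_{\bar a}$. Since $H$ is acyclic, this flow decomposes into paths of total value at most $2\Delta$, each with at most $\nu-1$ arcs. The sum of the flow over all arcs is $2\theta$, so $\theta\le(\nu-1)\Delta$. Therefore

$$\|d\|_1=2d(I)\le2\nu\Delta\le\nu^4.\qquad\square$$

We call the bounds $\lceil x_a^*-\nu^4\rceil\le z_a\le\lfloor x_a^*+\nu^4\rfloor$, intersected with the original bounds, the *window*. By Theorem 3.2, imposing the window does not change the optimal value.

**Theorem 3.3.** *PP reduces in polynomial time to one weighted matroid parity problem with $\mathrm O(\nu^5)$ elements. In particular, the submodular case of RRA is polynomial-time equivalent to weighted matroid parity.*

*Proof.* Solve the relaxation, let $[l,u]$ be the window, and take the unit expansion of $B\cap[l,u]$. Pair the $k$-th element of $a$ with the $k$-th element of $\bar a$, and give this pair the weight $F_a(l_a+k)-F_a(l_a+k-1)$.

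Each parity base gives a feasible vector $z$ in the window. By convexity, its weight is at least $(F(z)-F(l))/2$. Conversely, each such $z$ comes from a parity base of exactly this weight, obtained by taking the first elements of every coordinate. Hence a minimum-weight parity base solves PP. The second statement follows from (3.1), Lemma 3.1, and Theorem 3.1. □

### 3.3. Exact algorithms for RRA

To apply the algorithm of [14], we need a matrix of polynomial size. We obtain one by simplifying the nodes inside the window.

**Theorem 3.4.** *A paired system with $m$ variables can be solved in polynomial time if each node is one of the following:*

(i) *an equation;*

(ii) *$B(cr)$, where $r$ is the rank function of the columns of a given rational matrix and $c$ is a positive integer given in binary;*

(iii) *$B(\rho)$, where $\rho$ is a submodular function given by an oracle, and all its values are multiples of an integer $c>2(4m+2)^7$.*

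*Proof.* We remove the nodes of type (iii), then reduce the multipliers in type (ii), and finally take the unit expansion.

[Step 1] Apply Lemma 3.1, solve the relaxation, and impose the window. Put $T=\nu^5$. Every $z$ in the window satisfies

$$|z(S)-x^*(S)|\le T\qquad(S\subseteq V).\tag{3.4}$$

Consider a node of type (iii) with coordinate set $V'$. The function $\sigma(S)=\rho(S)-x^*(S)$ on $V'$ is nonnegative and submodular. Call $S$ *nearly tight* if $\sigma(S)\le T$. By (3.4), the inequalities for all other sets hold throughout the window.

Write $i\to j$ if every nearly tight set containing $i$ also contains $j$. This preorder can be computed by submodular function minimization. Let $\mathcal D$ be the family of subsets of $V'$ closed under it. This family contains all nearly tight sets and is closed under union and intersection.

Each set $\{j\mid i\to j\}$ is an intersection of at most $\nu$ nearly tight sets, and each member of $\mathcal D$ is a union of at most $\nu$ such sets. Thus $\sigma\le\nu^7$ on $\mathcal D$ by (2.1). For $S,S'\in\mathcal D$, it follows that

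$$0\le\rho(S)+\rho(S')-\rho(S\cup S')-\rho(S\cap S')\le2\nu^7<c.$$

The middle expression is a multiple of $c$, so it is zero. Hence $\rho$ is modular on $\mathcal D$.

Take a maximal chain $\emptyset=C_0\subset\cdots\subset C_k=V'$ in $\mathcal D$. By (B2), we can compute an integer base $q$ with $q(C_h)=\rho(C_h)$ for all $h$. Put $\gamma(S)=\rho(S)-q(S)$. For $S\in\mathcal D$, the set $(S\cap C_h)\cup C_{h-1}$ is $C_{h-1}$ or $C_h$, by maximality. Modularity therefore gives

$$\gamma(S\cap C_h)-\gamma(S\cap C_{h-1})=\gamma((S\cap C_h)\cup C_{h-1})-\gamma(C_{h-1})=0.$$

Summing over $h$, we obtain $q(S)=\rho(S)$ for all $S\in\mathcal D$.

Inside the window, the node is thus equivalent to $z(V')=q(V')$ and $z(S)\le q(S)$ for $S\in\mathcal D$. By the feasibility criterion for uncapacitated flows, an integer vector satisfies these conditions if and only if

$$z|_{V'}-q=\sum_{i\to j,\ i\ne j}\xi_{ij}(\chi_i-\chi_j)$$

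for some nonnegative integers $\xi_{ij}$. We may take $\xi_{ij}\le\|z|_{V'}-q\|_1$, which gives bounds of polynomial bit length. Replace the node by these $|V'|$ equations. Each new variable has cost zero and occurs twice, so we again have a paired system.

[Step 2] Apply Lemma 3.1 to the new system, solve its relaxation, and impose its window. We use $\nu$, $x^*$, and $T=\nu^5$ for the new system, so (3.4) holds again.

Consider a node $B(cr)$ with coordinate set $V'$. Compute a decomposition

$$x^*|_{V'}=\sum_j\lambda_j\chi_{X_j},\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=c,$$

using at most $\nu$ bases $X_j$ of the matroid. Put

$$\mu_j=\max(0,\lfloor\lambda_j\rfloor-T),\qquad c'=c-\sum_j\mu_j\le\nu(T+1).$$

We claim that, for $z$ in the window,

$$z|_{V'}\in B(cr)\iff z|_{V'}-\sum_j\mu_j\chi_{X_j}\in B(c'r).\tag{3.5}$$

The implication from right to left is clear. For the other direction, fix $S\subseteq V'$ and put $\alpha_j=r(S)-|X_j\cap S|$, a nonnegative integer. The slack of the inequality for $S$ on the right is

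$$cr(S)-z(S)-\sum_j\mu_j\alpha_j.$$

If all $\mu_j\alpha_j$ vanish, this equals the slack on the left. That case includes the equation for $S=V'$. Otherwise, some $j$ has $\alpha_j\ge1$ and $\lambda_j-\mu_j\ge T$. By (3.4), the slack is then at least $\sum_j(\lambda_j-\mu_j)\alpha_j-T\ge0$. This proves (3.5).

By (B3), we can replace the node by $c'$ copies of $B(r)$ on new 0-1 vectors $z^1,\dots,z^{c'}$, together with the equations

$$z|_{V'}=\sum_j\mu_j\chi_{X_j}+z^1+\cdots+z^{c'}.$$

Every variable still occurs at most twice.

[Step 3] The system now has polynomially many variables, each with a polynomially bounded range. Its nodes are equations and base polytopes of rational matrices. Apply Lemma 3.1 once more. Take the unit expansion of the whole polytope, with pairs and weights as in the proof of Theorem 3.3.

The unit expansion of a bounded equation is a uniform matroid, which is represented by a Vandermonde matrix. Hence the whole matroid is a direct sum with a rational representation of polynomial size. The algorithm of Iwata and Kobayashi [14] finds a minimum-weight parity base, and thus an optimal solution. If any stage is infeasible, so is the original system. □

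**Corollary 3.1.** *The submodular case of RRA can be solved exactly in polynomial time in each of the following cases:*

(a) *$x$ is constrained to be a vector of amounts deliverable to the sinks of a given capacitated network, with prescribed total;*

(b) *$\rho=\sum_jc_jr_j$, where the $r_j$ are rank functions of given rational matrices and the $c_j$ are positive integers given in binary;*

(c) *$\rho$ is given by an oracle, and all its values are multiples of an integer $c>2(26n)^7$.*

*Proof.* Use (3.1). In case (a), replace the node $x\in B(\rho)$ by the flow conservation equations. In case (b), replace it by $x=\sum_jx^j$ and $x^j\in B(c_jr_j)$, using (B3). In case (c), note that $4m+2\le26n$. Theorem 3.4 applies in each case. □

**Remark 3.1.** Case (a) uses only equations, so it is a convex-cost bidirected flow problem. Cases (b) and (c) are where the matroid structure is needed. Case (c) arises when an arbitrary integral submodular constraint is kept and the resource is allocated in sufficiently fine units. We do not know whether a constant value of $c$ would suffice.

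### 3.4. Algorithm with violation at most one

We now consider an arbitrary admissible function. The algorithm solves a Lagrangian dual and rounds a fractional point among the Lagrangian minimizers. The first lemma describes these minimizers.

For $x\in\{0,\dots,N\}^n$, let $U(x)=\{(i,k)\mid i\in E,\ 1\le k\le x_i\}$. We call $(i,k)$, for $1\le k\le N$, a *unit* of activity $i$.

**Lemma 3.3.** *Let $h(x)=f(x)+\sum_ih_i(x_i)$, where $f$ is admissible with $\operatorname{dom}f\subseteq[0,N]^n$ and every $h_i$ is strictly convex. Let $P$ be the convex hull of $\{\chi_{U(x)}\mid x\in\arg\min h\}$.*

(i) *Adjacent vertices of $P$ differ in at most two coordinates.*

(ii) *Any two minimizers $x,x'$ of $h$ satisfy $\|x-x'\|_\infty\le2$.*

*Proof.* [Proof of (i)] Suppose first that $f$ is separable convex on a jump system $J$, and absorb its terms into the $h_i$. Let $\mathcal F$ be the family of all sets of units whose vector of counts is in $J$.

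This family is a delta-matroid. Indeed, let $X,X'\in\mathcal F$, and let $e$ be a unit in their symmetric difference. If the symmetric difference contains a unit of the same activity on the opposite side, changing both units preserves the counts. Otherwise, changing $e$ is a step toward the counts of $X'$. Any second step required by the jump system axiom is realized by another unit of the symmetric difference.

Give unit $(i,k)$ the weight $h_i(k)-h_i(k-1)$. These weights strictly increase with $k$. The minimum-weight members of $\mathcal F$ are therefore exactly the sets $U(x)$ with $x\in\arg\min h$. Thus $P$ is a face of a delta-matroid polytope, and (i) follows.

Suppose next that $f$ satisfies (2.2). Let $x,x'$ minimize $h$, and let $e$ be a unit of activity $i$ on which $U(x)$ and $U(x')$ differ. Take the step $s$ from $x$ toward $x'$ in coordinate $i$, and take $s'$ from (2.2).

Each $h_j$ satisfies the corresponding inequality, by convexity. Since $x$ and $x'$ are minimizers, all these inequalities are equalities, and $x+s+s'$ is a minimizer. Strict convexity of $h_i$ then forces $(x+s+s')_i=x'_i$. Hence $U(x+s+s')$ is obtained from $U(x)$ by changing $e$ and one other unit of the symmetric difference. The sets $U(x)$ thus form a delta-matroid, and (i) follows.

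[Proof of (ii)] The vector $\chi_{U(x')}-\chi_{U(x)}$ is a nonnegative combination of the edge vectors at $\chi_{U(x)}$. So every unit $(i,k)$ on which the two sets differ is changed along one of these edges. By (i), this requires $x_i-2<k\le x_i+2$. □

The next lemma performs the rounding.

**Lemma 3.4.** *Let $P\subseteq[0,1]^\Omega$ be a 0-1 polytope whose adjacent vertices differ in at most two coordinates. Let $\mathcal A$ be a laminar family on $\Omega$ with integer bounds $k_A$. Every vertex $t^*$ of*

$$\{t\in P\mid t(A)\le k_A\ (A\in\mathcal A)\}$$

*is the midpoint of two vertices $t^+,t^-$ of $P$, possibly equal, with $t^\pm(A)\le k_A+1$ for all $A\in\mathcal A$. They can be found in polynomial time using a separation oracle for $P$.*

*Proof.* Let $\Phi$ be the set of fractional coordinates of $t^*$, and let $P'$ be the smallest face of $P$ containing $t^*$. The coordinates that vary on $P'$ are exactly those in $\Phi$.

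Join two elements of $\Phi$ if they change together along an edge of $P'$. The edge vectors of $P'$ span its direction space, so a connected component $C$ contributes at least $\max(1,|C|-1)$ to its dimension. Hence $\dim P'\ge|\Phi|/2$. Equality requires every component to be a pair that contributes dimension one.

For each $A\in\mathcal A$ with $t^*(A)=k_A$, remove from $A\cap\Phi$ all tight sets properly contained in $A$. Call the nonempty remainders *atoms*. The atoms are disjoint, and $t^*$ has an integer sum on each, so each has at least two elements. Since $t^*$ is a vertex, no nonzero direction of $P'$ has sum zero on all atoms. Therefore

$$|\Phi|/2\le\dim P'\le(\text{number of atoms})\le|\Phi|/2.$$

It follows that the components and the atoms form two perfect matchings on $\Phi$. Each component has one edge direction, with entries $\pm1$. All these directions occur at every vertex of $P'$, because the edges at a vertex span the direction space. Thus $P'$ is a cube: each component has two complementary 0-1 states, and the states can be chosen independently.

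The union of the two matchings consists of alternating cycles, possibly of length two. Mark one atom on each cycle $C$. Propagating signs along the rest of the cycle gives a vector $\eta_C\in\{1,-1\}^C$ that is a direction of $P'$ and has sum zero on every unmarked atom. Its sum on the marked atom is nonzero, since $t^*$ is a vertex. We may therefore assume that both entries there are $+1$.

The restriction of $t^*-\frac12\mathbf 1$ to $C$ obeys the same sign relations, so it is a multiple of $\eta_C$. Its sum on the marked atom is zero. Hence $t^*=1/2$ on $\Phi$, and for any signs $\varepsilon_C$ both vectors

$$t^\pm=t^*\pm\frac12\sum_C\varepsilon_C\eta_C$$

are vertices of $P$.

Order $\Omega$ so that every member of $\mathcal A$ is an interval. Order the marked atoms by their first elements, and let the signs $\varepsilon_C$ alternate in this order. For $A\in\mathcal A$, let $\tau_A$ be the sum of the signs of the marked atoms whose first element is in $A$. Then $|\tau_A|\le1$.

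At most one atom has exactly one element in $A$, since such an atom must come from the smallest tight set properly containing $A$. If there is no such atom, then $t^\pm(A)=t^*(A)\pm\tau_A\le k_A+1$. If there is one, then $t^*(A)$ is not an integer, so $t^*(A)\le k_A-1/2$. Moreover, $t^+(A)-t^*(A)$ differs from $\tau_A$ by $1/2$. Again $t^\pm(A)\le k_A+1$.

The atoms are read off from $t^*$. The components and their directions are found by testing whether both $t^*+g/2$ and $t^*-g/2$ lie in $P$, for all $g=\chi_a\pm\chi_b$ with $a\ne b$. □

**Theorem 3.5.** *Let $f$ be admissible, and let $x^{\mathrm{opt}}$ be an optimal solution of RRA. In polynomial time one can find $x\in\operatorname{dom}f$ with*

$$f(x)\le f(x^{\mathrm{opt}}),\qquad\delta_S(x)\le K_S+1\quad(S\in\mathcal L).$$

*Proof.* Put $\Lambda=nN^2+1$ and $\varphi(x)=\Lambda f(x)+\sum_ix_i^2$. Consider the linear program that minimizes the expectation of $\varphi$ over probability distributions on $\operatorname{dom}f$, subject to the expectation of each $\delta_S$ being at most $K_S$. Its value $\zeta$ is at most $\varphi(x^{\mathrm{opt}})$. The dual is

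$$\max\Bigl\{\theta-\sum_S\lambda_SK_S\ \Bigm|\ \lambda\ge0,\ \ \theta\le\varphi(x)+\sum_S\lambda_S\delta_S(x)\ \ (x\in\operatorname{dom}f)\Bigr\}.$$

Separation for the dual is the minimization of an admissible function. We can therefore compute an optimal $\lambda$ in polynomial time. Put $h=\varphi+\sum_S\lambda_S\delta_S$. By complementary slackness, an optimal distribution is supported on $\arg\min h$.

Compute a minimizer $x^0$ of $h$. By Lemma 3.3 (ii), the sets $U(x)$ for $x\in\arg\min h$ agree outside the set $\Omega$ of units $(i,k)$ with $x_i^0-2<k\le x_i^0+2$. There are at most $4n$ such units. Let $t(x)\in\{0,1\}^\Omega$ indicate the units of $\Omega$ on which $U(x)$ and $U(y)$ differ, and let

$$P=\operatorname{conv}\{t(x)\mid x\in\arg\min h\}.$$

This is the polytope of Lemma 3.3, with some constant coordinates deleted and some coordinates complemented. Its adjacent vertices therefore differ in at most two coordinates.

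Let $\Omega_S$ consist of the units of $\Omega$ that belong to activities in $S$. These sets form a laminar family. On $\arg\min h$ we have $\delta_S(x)=\beta_S+t(x)(\Omega_S)$ for an integer constant $\beta_S$. On the same set, $\varphi=\min h-\sum_S\lambda_S\delta_S$, so $\varphi(x)=\psi(t(x))$ for a known affine function $\psi$.

We can minimize any linear function $w^\top t$ over $P$ by minimizing $h(x)+\varepsilon w^\top t(x)$, with a sufficiently small $\varepsilon>0$ of polynomial bit length. The perturbation is separable in $x$, and the terms $x_i^2$ keep the separable part convex. Hence $P$ has a polynomial-time separation oracle.

Find a vertex $t^*$ that minimizes $\psi$ over

$$\{t\in P\mid t(\Omega_S)\le K_S-\beta_S\ (S\in\mathcal L)\}.$$

The expectation of $t(x)$ under an optimal distribution belongs to this set, so $\psi(t^*)\le\zeta$. Apply Lemma 3.4 and take whichever of $t^+,t^-$ has the smaller value of $\psi$. It equals $t(x)$ for a point $x\in\operatorname{dom}f$ with $\delta_S(x)\le K_S+1$ for all $S$ and

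$$\varphi(x)\le\zeta\le\varphi(x^{\mathrm{opt}}).$$

Since $f$ is integer-valued and $\Lambda>nN^2$, we obtain $f(x)\le f(x^{\mathrm{opt}})$. □

The theorem also explains why one global constraint is easy: parity rules out the extra unit.

**Corollary 3.2.** *Let $f$ be admissible. The vector in Theorem 3.5 can be chosen to satisfy $\delta_S(x)\le K_S$ for every region $S$ such that $x(S)$ has constant parity on $\operatorname{dom}f$. In particular, an M-convex function on a constant-parity jump system can be minimized exactly in polynomial time under the single constraint $\|x-y\|_1\le K$, where $y\in\operatorname{dom}f$.*

*Proof.* For such a region, $\delta_S(x)\equiv x(S)-y(S)\equiv0\pmod2$. Replacing $K_S$ by $2\lfloor K_S/2\rfloor$ preserves the feasible set and makes a violation by one impossible. □

The second statement extends the polynomial-time solvability shown in [20] and, for a feasible center $y$, in [22].

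**Remark 3.2.** By Theorem 3.1, the extra unit in Theorem 3.5 cannot be removed for submodular constraints. For the bisubmodular polyhedra considered in [20, Remark 3.2], given by a membership oracle, it cannot be removed even when $\mathcal L=\{E\}$.

To see this, let $n$ be even, and let $\mathcal F$ consist of all subsets of $E$ whose size is not $n/2$, together with at most one set $Z$ of size $n/2$. This is a delta-matroid, because after a step that leaves $\mathcal F$, any further step returns to it. Take $y=0$, $K_E=n/2$, and the cost $-x(E)$. The optimal value is $-n/2$ exactly when $Z$ is present. A deterministic exact algorithm therefore needs $\binom{n}{n/2}$ membership queries in the worst case.
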